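# On the Exact Minimax Risk of Mediation Effects Averaged over a Markov Equivalence Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the causal graph of multiple mediators is identified only up to Markov equivalence, the effect of one mediator is often summarized by its average over the class. The available limit theory for this average assumes degrees of order $o(\sqrt n)$ and has no matching lower bound. This paper determines its asymptotic minimax mean squared error, including the constant. We work in the Gaussian semi-linear model with a given equivalence class, bounded effects and noise ratios, diverging exposure variation, and no eigenvalue condition on the mediators. For every class whose parent sets leave a diverging number of residual degrees of freedom, averaged least squares is asymptotically minimax. The graph enters the risk through $\mathrm E[1/(N-\kappa)]$, where $N$ is the residual sample size and $\kappa$ counts vertex-disjoint paths between two independently drawn parent sets. For the complete graph we obtain the risk for every number $p$ of mediators. With a fixed number of confounders and exposure variation of order $n$, the root-$n$ rate is attainable if and only if $p\le n+O(\sqrt n)$.

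## 1. Introduction

Mediation analysis asks how much of the effect of an exposure passes through a particular intermediate variable. When mediators affect one another, the answer depends on their directed acyclic graph (DAG). Gaussian observational data identify this graph only up to a Markov equivalence class (MEC), represented by a completed partially directed acyclic graph (CPDAG). A common analysis therefore learns the CPDAG, estimates the effect under each DAG in the class, and averages the results (Maathuis et al., 2009; Chakrabortty et al., 2018; Wei et al., 2024).

Chakrabortty et al. (2018) derived limit laws for such averages under sparsity. Wei et al. (2024) extended the target to binary exposures and confounders, and split it into direct and indirect parts. Their Theorem 7.8 treats the averaged ordinary least squares (OLS) estimator under their Assumption 7.6, which requires every mediator to have $o(\sqrt n)$ neighbors. Neither paper determines whether a degree restriction is needed, or whether another estimator could do better on a dense graph.

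Related results fall into three groups. The first concerns a single regression. OLS is well understood with many covariates (Cattaneo et al., 2018; Chang et al., 2023), its exact minimax prediction risk is known (Mourtada, 2022), and single precision entries or partial correlations cannot be estimated without structure once the dimension is too large (Eldan, 2011; Wasserman et al., 2013). The second concerns ensembles of regressions. LeJeune et al. (2020) compute the prediction risk of OLS averaged over random subsets of independent covariates, and find that it is governed by the intersections of the subsets. The third concerns causal targets that involve no averaging. Guo and Perković (2022) give efficient estimators of identified effects in fixed dimension. Zhao (2026) bounds the length of honest intervals in the presence of weak edges. Lahiry et al. (2026) treat proportionally many mediators whose error covariance is known. To our knowledge, no earlier work gives the minimax risk of an effect averaged over an MEC.

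### Our Contributions

All results concern the Gaussian model and the bounded class of Sections 2 and 3, with the CPDAG given.

1. We identify the graph quantity that governs the problem. It is the number of vertex-disjoint paths between two possible parent sets. It controls the covariance of the corresponding OLS estimators in finite samples, whatever the covariance of the mediators (Proposition 4.1).

2. We prove a lower bound over all estimators that matches averaged OLS, including the constant (Theorem 5.1). It holds for every sequence of CPDAGs and every weighting of their DAGs, provided the residual degrees of freedom and the exposure variation diverge. The proof degenerates the graphical model to a model on a rooted forest, on which we construct a least favorable prior.

3. For the complete graph, we find the risk for all $p$, including $p>n$ (Theorem 5.2). With a fixed number of confounders and exposure variation of order $n$, the root-$n$ threshold is $p=n+O(\sqrt n)$, and taking $p=n$ at most doubles the asymptotic risk. The direct and indirect parts lose the root-$n$ rate when $p/n\to1$ and $n-p\to\infty$, while their sum keeps it (Corollary 5.3).

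Section 2 gives the preliminaries, and Section 3 defines the effects and the risk. Section 4 studies the OLS estimator. Section 5 states the minimax results, Section 6 evaluates them on examples, and Section 7 discusses their scope. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Graph Terminology

A clique is a set of pairwise adjacent nodes, possibly empty. For node sets $S,S'$ of an undirected graph $H$, let $\kappa(S,S')$ be the largest number of vertex-disjoint paths in $H$ from $S$ to $S'$. A node of $S\cap S'$ counts as a path. By Menger's theorem, $\kappa(S,S')$ is also the smallest size of a set that meets every such path. If $H$ is complete, then $\kappa(S,S')=\min(|S|,|S'|)$.

In a rooted forest, $\operatorname{an}(u)$ denotes the strict ancestors of $u$. A *root path* is either empty or of the form $\operatorname{an}(u)\cup\{u\}$, ordered from the root.

### 2.2 Causal Graph Structural Assumption

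We observe $n$ copies of confounders $C\in\mathbb R^{t-1}$, a binary exposure $A$, mediators $M\in\mathbb R^p$ and an outcome $Y$. An intercept may be included in $C$. Bold symbols denote data matrices, and $P_{\mathbf B}$ is the projection onto the columns of $\mathbf B$. We condition on $[\mathbf C,\mathbf A]$, assumed to have rank $t$, and write
$$s_A=\|\mathbf A-P_{\mathbf C}\mathbf A\|^2$$
for the exposure variation.

**Assumption 2.1.** The observations are independent and follow
$$M\leftarrow B_{MC}^\top C+\beta_{MA}A+B_{MM}^\top M+\epsilon_M,\qquad Y\leftarrow\beta_{YC}^\top C+\alpha_{YA}A+\beta_{YM}^\top M+\epsilon_Y .$$
The error coordinates are centered Gaussian with positive variances, independent of each other and of $(C,A)$. The matrix $B_{MM}$ is supported on a DAG in $\operatorname{MEC}(\mathcal C_M)$ for a given CPDAG $\mathcal C_M$.

This is the semi-linear model of Wei et al. (2024) with Gaussian errors. The Gaussian case is where averaging is needed, since independent non-Gaussian errors identify the DAG (Shimizu et al., 2006).

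### 2.3 Markov Equivalence Class

Fix a mediator $j$. Let $R$ be the set of nodes with a directed edge into $j$ in $\mathcal C_M$. Let $H$ be the subgraph induced by the nodes joined to $j$ by an undirected edge. In each DAG of the class, the parent set of $j$ is $R\cup S$ for a clique $S$ of $H$ (Lemma A.1). Let $\mathcal S$ be the collection of cliques that occur, and put
$$N=n-t-|R|.$$

## 3. Definition of Causal Effects

Let $\theta$ be the coefficient of $A$ in $\mathrm E[M_j\mid C,A]$. For $S\in\mathcal S$, let $\xi_S$ be the coefficient of $M_j$ in $\mathrm E[Y\mid C,A,M_R,M_S,M_j]$, and define the noise ratio
$$\tau_S^2=\frac{\operatorname{var}(Y\mid C,A,M_R,M_S,M_j)}{\operatorname{var}(M_j\mid C,A,M_R,M_S)} .$$
Under a DAG in which $j$ has parents $R\cup S$, the total effect through $M_j$ is $\theta\xi_S$ (Wei et al., 2024, Proposition 5.4).

**Definition 3.1.** For a probability distribution $w$ on $\mathcal S$, let $\psi_w=\theta\sum_S w_S\xi_S$.

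When $w_S$ is the fraction of DAGs in the class with parent set $R\cup S$, the quantity $\psi_w$ is the averaged effect $\overline{TM}_j$ of Wei et al. Its direct part is $DM_j=\theta\beta_{YM,j}$, and its indirect part is $\overline{IM}_j=\overline{TM}_j-DM_j$.

**Definition 3.2.** Fix positive constants $\Theta,\Xi,\sigma,\tau$. Let $\mathcal P$ consist of the laws in Assumption 2.1 with
$$|\theta|<\Theta,\qquad \operatorname{var}(M_j\mid C,A)<\sigma^2,\qquad |\xi_S|<\Xi\ \text{ and }\ \tau_S<\tau\ \text{ for all }S\in\mathcal S .$$
The minimax risk of a target $\psi$ is $\mathcal R(\psi)=\inf_{\hat\psi}\sup_{\mathcal P}\mathrm E(\hat\psi-\psi)^2$.

Requiring the law of $M$ given $(C,A)$ to be faithful does not change $\mathcal R(\psi_w)$. Indeed, the constraints are open, faithful parameters are dense, and the risk of a bounded estimator is continuous in the parameters.

## 4. Ordinary Least Squares (OLS) Estimation

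Let $\hat\theta$ and $\hat\xi_S$ be the OLS versions of $\theta$ and $\xi_S$. We use
$$\hat\psi_w=\hat\theta\sum_{S:\,|S|\le N-5}w_S\hat\xi_S .\tag{4.1}$$
This is the averaged estimator of Wei et al., with the regressions that are too large left out.

**Proposition 4.1.** Under Assumption 2.1, let $S,S'\in\mathcal S$ have size at most $N-5$. Then $\hat\xi_S$ is unbiased and independent of $\hat\theta$, and
$$|\operatorname{cov}(\hat\xi_S,\hat\xi_{S'})|\le\frac{\tau_S\tau_{S'}}{N-\kappa(S,S')-4}.$$

The denominator resembles the one in LeJeune et al. (2020), with $\kappa(S,S')$ in place of $|S\cap S'|$. Paths appear because they bound the rank of a block of the covariance matrix, as in Sullivant et al. (2010). The next section shows that no estimator improves on the resulting worst-case risk.

## 5. Asymptotic Behavior

The CPDAG, $j$, $w$, $p$ and $t$ may all depend on $n$. Throughout, $S$ and $S'$ are independent draws from $w$, and $a\sim b$ means $a/b\to1$.

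### 5.1 General Graphs

**Theorem 5.1.** Suppose that $s_A\to\infty$ and $N-\max\{|S|:w_S>0\}\to\infty$. Then
$$\mathcal R(\psi_w)\sim\frac{\Xi^2\sigma^2}{s_A}+\Theta^2\tau^2\,\mathcal V,\qquad \mathcal V=\mathrm E\,\frac1{N-\kappa(S,S')} .$$
The maximal risk of (4.1) over $\mathcal P$ is asymptotically equal to this value.

The first term is the cost of estimating $\theta$. The second contains all the dependence on the graph. The theorem places no restriction on the degree of $j$ or on the number of distinct parent sets.

When $s_A$ is of order $n$, the theorem gives an exact replacement for the sparsity assumption: the root-$n$ rate is attainable if and only if $n\mathcal V=O(1)$. If the sets have size at most $\gamma N$ for a fixed $\gamma<1$, the low-dimensional value $\mathcal V\sim1/N$ holds if and only if $\mathrm E\,\kappa(S,S')=o(N)$.

### 5.2 The Complete Graph

When $\mathcal C_M$ is complete, Assumption 2.1 allows every positive definite mediator covariance, and $\overline{TM}_j$ averages over all $p!$ causal orders. Here $N=n-t$. Define
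$$V(\gamma)=\int_0^1\frac{2(1-x)}{1-\gamma x}\,dx,\qquad 0\le\gamma\le1 .$$
This function increases from $V(0)=1$ to $V(1)=2$. For $0<\gamma<1$ it equals $2\gamma^{-2}\{\gamma+(1-\gamma)\log(1-\gamma)\}$.

**Theorem 5.2.** Let $\mathcal C_M$ be complete, and suppose that $N\to\infty$ and $s_A\to\infty$. For every sequence $p\ge1$,
$$\mathcal R(\overline{TM}_j)\sim\frac{\Xi^2\sigma^2}{s_A}+\frac{\Theta^2\tau^2}{N}\,V\Big(\min\Big\{\frac pN,1\Big\}\Big)+\Theta^2\Xi^2\Big(1-\frac Np\Big)_+^2 .$$
The maximal risk of (4.1) over $\mathcal P$ is asymptotically equal to this value.

The last term comes from the orders in which $j$ has more than $N$ parents. Estimator (4.1) replaces their contribution by zero, and the theorem shows that this is optimal.

**Corollary 5.3.** Let $\mathcal C_M$ be complete, let $t$ be fixed, and suppose that $\liminf s_A/n>0$.

(i) $\mathcal R(\overline{TM}_j)=O(1/n)$ if and only if $p\le n+O(\sqrt n)$.

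(ii) $\mathcal R(\overline{TM}_j)\to0$ if and only if $\limsup p/n\le1$.

(iii) If $p/n\to1$ and $n-p\to\infty$, then $\mathcal R(\overline{TM}_j)=O(1/n)$, whereas
$$\mathcal R(DM_j)\sim\mathcal R(\overline{IM}_j)\sim\frac{\Theta^2\tau^2}{n-p}.$$

### 5.3 Well-Conditioned Mediators

The least favorable laws for the theorems above have nearly collinear mediators. A cost of dimension remains when such laws are excluded.

**Proposition 5.4.** Suppose that $R=\varnothing$, that $H$ has $O(N)$ nodes, and that $N,s_A\to\infty$. Restrict $\mathcal P$ to laws for which the condition number of $\operatorname{var}(M\mid C,A)$ is below a fixed constant greater than one. The minimax risk of $\psi_w$ over this class is at least
$$(1-o(1))\Big\{\frac{\Xi^2\sigma^2}{s_A}+\frac{\Theta^2\tau^2}{N}\Big(1+\frac{\mathrm E|S\cap S'|}{N}\Big)\Big\}.$$

For $\overline{TM}_j$ on the complete graph, $\mathrm E|S\cap S'|=(p-1)/4$. The low-dimensional risk is therefore unattainable when $p$ is proportional to $N$ and $s_A$ is of order $N$, even for almost uncorrelated mediators.

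## 6. Examples

In both examples, $\mathcal C_M$ is undirected and the DAGs are weighted equally.

**Large degree at no cost.** Let $H$ consist of $b$ disjoint cliques of size $k<N$, with no other mediators besides $j$. Then $\kappa(S,S')=0$ unless $S$ and $S'$ lie in the same clique, which has probability at most $1/b$ by symmetry. Hence
$$1\le N\mathcal V\le1+\frac{k}{b(N-k)} .$$
With $k=\lfloor N/2\rfloor$ and $b\to\infty$, the degree $bk$ is far larger than $n$, yet the risk is the low-dimensional one.

**One missing edge.** Delete one edge at $j$ from the complete graph. In every DAG of the class, one of the two ends of that edge is a sink. Counting orders shows that $|S|=p-2$ with probability $(p-1)/(2p-3)$, and that each smaller size has probability $1/(2p-3)$. If $p/N\to\gamma\in(0,1)$, then
$$N\mathcal V\to\frac1{4(1-\gamma)}+\frac1{2\gamma}\log\frac1{1-\gamma}+\frac{V(\gamma)}4 .$$
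This limit is unbounded as $\gamma\uparrow1$. A sparser graph can thus have a much harder average, because deleting an edge changes the weights.

| Limit of $N\mathcal V$ | $\gamma=0.5$ | $\gamma=0.9$ | $\gamma=0.99$ |
|---|---|---|---|
| $\overline{TM}_j$, complete graph | 1.23 | 1.65 | 1.93 |
| $\overline{TM}_j$, one edge at $j$ deleted | 1.50 | 4.19 | 27.81 |
| $DM_j$, complete graph | 2 | 10 | 100 |

## 7. Discussion

For the estimation of $\overline{TM}_j$ in the Gaussian model, the degree condition of Wei et al. (2024) can be removed, while the worst-case risk of their estimator cannot be improved under the conditions of Theorem 5.1. The MEC need not be enumerated. One may average over $m$ DAGs drawn by the polynomial-time uniform sampler of Wienöbst et al. (2023). This adds $O(1/m)$ to the risk, which is negligible when $m/n\to\infty$.

The lower bounds remain valid in larger models, including those with an unknown CPDAG or sub-Gaussian errors. The upper bounds use both Gaussianity and knowledge of the CPDAG. We do not claim that Proposition 5.4 is sharp. We also leave open the exact risk for incomplete graphs whose parent sets exhaust the sample.

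## Appendix A. Technical Proofs

### A.1 The Proofs of Sections 2 and 4

We use three standard facts (Andersson et al., 1997; Maathuis et al., 2009).

- (F1) A CPDAG has no partially directed cycle.
- (F2) If $a\to b-c$ in a CPDAG, then $a$ and $c$ are adjacent.
- (F3) Some DAG $\mathcal G^0$ in the class directs every undirected edge at $j$ away from $j$.

Markov equivalent DAGs generate the same Gaussian laws, so we may parametrize the model by $\mathcal G^0$.

**Lemma A.1.** The graph $H$ is undirected, and each $S\in\mathcal S$ is a clique. In $\mathcal G^0$, the parent set of $u\in H$ is $R\cup\{j\}\cup\operatorname{pa}(u)$, where $\operatorname{pa}(u)$ is a clique of $H$.

*Proof.* A directed edge in $H$ would form a partially directed cycle with $j$. By (F2) and (F1), every node of $R$ points to every node of $H$.

Let $a\ne j$ be a parent of $u\in H$ in $\mathcal G^0$. It is adjacent to $j$, since otherwise $a\to u\leftarrow j$ would be a v-structure and $j-u$ would be directed in $\mathcal C_M$. By (F1), the edge $j\to a$ does not occur in $\mathcal C_M$. Thus $a\in R\cup H$. Finally, two nonadjacent nodes in $S$ or in $\operatorname{pa}(u)$ would form a v-structure from undirected edges of $\mathcal C_M$. ∎

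**Proof of Proposition 4.1.** Each $\hat\xi_S$ is a function of the residuals from the regression on $[\mathbf C,\mathbf A]$, and these are independent of $\hat\theta$. Next project out $\mathbf M_R$, conditionally on its value. In orthonormal coordinates we obtain $N$ independent copies of a centered Gaussian vector $(X,Y,Z)$. Its covariance is that of $(M_j,Y,M_H)$ given $(C,A,M_R)$.

Regard linear combinations of these variables as a Euclidean space under the covariance inner product. Let $E_S=\operatorname{span}(X,Z_S)$, and let $J_S$ be the projection onto it. By Lemma A.1, the law of $Z$ given $X$ factorizes over a DAG with moral graph $H$. Choose a set $Q$ of size $\kappa=\kappa(S,S')$ that meets all paths from $S$ to $S'$. The global Markov property gives $J_SJ_{S'}=J_SJ_QJ_{S'}$. This operator has rank at most $\kappa+1$.

For a subspace $E$, a nonzero $x\in E$ and $\epsilon\perp E$, let $\Delta(E,x,\epsilon)$ be the sample coefficient of $x$ in the regression of $\epsilon$ on $x$ and a basis of $E\ominus x$. It has mean zero. The inverse chi-squared formula gives
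$$\operatorname{var}\Delta(E,x,\epsilon)=\frac{\|\epsilon\|^2}{\|x\|^2(N-\dim E-1)} .\tag{A.1}$$
Let $x_S$ be the population residual of $X$ on $Z_S$, and let $\epsilon_S=Y-J_SY$. Then $\hat\xi_S-\xi_S=\Delta(E_S,x_S,\epsilon_S)$ and $\tau_S=\|\epsilon_S\|/\|x_S\|$.

Put $E_S^0=\operatorname{span}(x_S,J_S\epsilon_{S'},J_SE_{S'})$, which has dimension at most $\kappa+3$. The space $E_S\ominus E_S^0$ is orthogonal to $E_S^0$, $\epsilon_S$, $E_{S'}$ and $\epsilon_{S'}$. We claim that integrating out its data matrix $\mathbf G$ turns $\Delta(E_S,x_S,\epsilon_S)$ into $\Delta(E_S^0,x_S,\epsilon_S)$.

Let $\mathbf B$ be the data matrix of a basis of $E_S^0$, and write $\boldsymbol\epsilon_S=\mathbf B\hat b+\mathbf r$ with $\mathbf r\perp\mathbf B$. Including $\mathbf G$ in the regression changes $\hat b$ by
$$\{\mathbf B^\top(I-P_{\mathbf G})\mathbf B\}^{-1}\mathbf B^\top(I-P_{\mathbf G})\mathbf r .$$
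Reflecting the columns of $\mathbf G$ in the hyperplane $\mathbf r^\perp$ preserves their conditional law and reverses the sign of this expression. This proves the claim.

Now apply the same argument to $S'$, with $E_{S'}^0$ defined symmetrically. The covariance equals
$$\mathrm E\,\Delta(E_S^0,x_S,\epsilon_S)\,\Delta(E_{S'}^0,x_{S'},\epsilon_{S'}).$$
The Cauchy–Schwarz inequality and (A.1) finish the proof. ∎

Write $\hat\xi$ for the sum in (4.1) and $\bar\xi=\sum_Sw_S\xi_S$. Since $\hat\theta$ is unbiased and independent of $\hat\xi$, every law in $\mathcal P$ satisfies
$$\mathrm E(\hat\psi_w-\psi_w)^2\le\frac{\sigma^2}{s_A}\big(\Xi^2+\operatorname{var}\hat\xi\big)+\Theta^2\Big\{\operatorname{var}\hat\xi+\Xi^2\,\mathrm P(|S|>N-5)^2\Big\}.\tag{A.2}$$

### A.2 Reduction to a Rooted Forest

Order the nodes of $H$ topologically in $\mathcal G^0$. Let $e_u$ be the coordinate vectors of $\mathbb R^H$. Convergence of subspaces means convergence of their projections.

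**Lemma A.2.** There are a rooted forest on the nodes of $H$, a map $\Pi$ from cliques to root paths, and sequences $z_u^{(k)}\in\mathbb R^H$ with the following properties.

(i) $|\Pi(S)|=|S|$ and $\Pi(\operatorname{pa}(u))=\operatorname{an}(u)$. If $S'\subseteq S$, then $\Pi(S')$ is an initial segment of $\Pi(S)$.

(ii) $z_u^{(k)}$ is a nonzero multiple of $e_u$ plus an element of $\operatorname{span}\{z_a^{(k)}:a\in\operatorname{pa}(u)\}$.

(iii) For every clique $S$, $\operatorname{span}\{z_a^{(k)}:a\in S\}\to\operatorname{span}\{e_a:a\in\Pi(S)\}$ as $k\to\infty$.

(iv) $|\Pi(S)\cap\Pi(S')|\ge\kappa(S,S')$ for all cliques $S,S'$.

*Proof.* We use induction on the number of nodes, starting from the empty graph. Let $u$ be the last node and $K=\operatorname{pa}(u)$, so that $K$ is the set of all its neighbors. Write $\Pi(K)=(u_1,\dots,u_d)$. Attach $u_{d+1}=u$ as a child of $u_d$, or as a new root if $d=0$. For $S\subseteq K$, define
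$$\Pi(S\cup\{u\})=(u_1,\dots,u_{|S|+1}).$$
This preserves (i).

By (iii) for $K$, there are vectors $f_i^{(k)}\in\operatorname{span}\{z_a^{(k)}:a\in K\}$ converging to $e_{u_i}$ for $i\le d$. Set
$$z_u^{(k)}=\sum_{i=1}^d\delta^{i-1}f_i^{(k)}+\delta^de_u ,$$
which satisfies (ii). Fix $\delta>0$ and a set $S\subseteq K$ of size $s$. The span associated with $S\cup\{u\}$ converges, as $k\to\infty$, to
$$\operatorname{span}\Big\{e_{u_1},\dots,e_{u_s},\ \sum_{i=s+1}^{d+1}\delta^{i-s-1}e_{u_i}\Big\}.$$
As $\delta\to0$, this converges to $\operatorname{span}\{e_{u_1},\dots,e_{u_{s+1}}\}$. There are finitely many $S$, so taking $\delta=\delta_k\to0$ slowly gives (iii).

For (iv), use (i) to shrink $S$ and $S'$ to the endpoints of $\kappa$ disjoint paths. We must show that $\Pi(S)=\Pi(S')$. We may take the paths to be chordless. Then $u$ is not an interior node of any of them, since its neighbors form a clique. There are three cases.

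- If $u\notin S\cup S'$, apply the induction hypothesis.
- If $u\in S\cap S'$, both sets lie in the clique $K\cup\{u\}$ and have equal size, so (i) applies.
- If $u$ lies in only one set, say $S$, replace it by the next node on its path. The new set lies in $K$ and has the same size as $S$, so it has the same image. Apply the induction hypothesis. ∎

Fix $\sigma_0\in(0,\sigma)$. The *forest experiment* has parameter $(\theta,P)$. Here $P$ is a nondegenerate centered Gaussian law of $(X,Y,U)$ with $\operatorname{var}X=\sigma_0^2$ and
$$U_u=a_uX+b_u^\top U_{\operatorname{an}(u)}+\eta_u ,\tag{A.3}$$
where $X$ and the $\eta_u$ are mutually independent. One observes $N$ independent draws from $P$ and an independent variable $T\sim\mathcal N(\theta,\sigma_0^2/s_A)$.

For a root path $\Pi$, define $\xi_\Pi$ and $\tau_\Pi$ from the regression of $Y$ on $X$ and $U_\Pi$, as in Section 3. Call a parameter *feasible* if $|\theta|<\Theta$, and if $|\xi_\Pi|<\Xi$ and $\tau_\Pi<\tau$ for every root path.

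**Lemma A.3.** Under any prior on feasible parameters, the Bayes risk for $\theta\sum_Sw_S\xi_{\Pi(S)}$ in the forest experiment is at most $\mathcal R(\psi_w)$.

*Proof.* In this proof $n$ is fixed. Estimators may be truncated to $[-\Theta\Xi,\Theta\Xi]$. The loss is then bounded, so approximations in total variation preserve Bayes risks in the limit.

*Step 1.* Consider the analogous experiment for $(X,Y',Z)$, in which $Z_u$ is a linear function of $X$ and $Z_{\operatorname{pa}(u)}$ plus independent noise. We embed it in the original model. Let all mediators outside $H\cup\{j\}$ be independent $\mathcal N(0,\sigma_0^2)$. With $D=(C,A,M_R)$, set
$$M_j=\theta A+\Gamma_0^\top C+X,\qquad M_H=Z+\Gamma_1^\top D,\qquad Y=Y'+\Gamma_2^\top D .$$
By Lemma A.1 this law satisfies Assumption 2.1. Its $\xi_S$ and $\tau_S$ are those of $(X,Y',Z)$.

Give the entries of the $\Gamma_i$ independent centered normal priors with variance tending to infinity. A fixed shift changes such a prior by $o(1)$ in total variation. We may therefore replace $[\mathbf Z,\mathbf Y']$ by $(I-P_{\mathbf D})[\mathbf Z,\mathbf Y']$, and $\theta\mathbf A+\mathbf X$ by
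$$(I-P_{\mathbf C})(\theta\mathbf A+\mathbf X)=T(I-P_{\mathbf C})\mathbf A+(P_{\mathbf D}-P_{[\mathbf C,\mathbf A]})\mathbf X+(I-P_{\mathbf D})\mathbf X .$$
Here $T\sim\mathcal N(\theta,\sigma_0^2/s_A)$. Given $\mathbf M_R$, the middle term has a known law and is independent of $T$ and of the residuals. The modified data can thus be simulated from $T$ and $N$ draws of $(X,Y',Z)$. Hence $\mathcal R(\psi_w)$ is at least the Bayes risk in this experiment under any prior that obeys the constraints.

*Step 2.* For $a\in\operatorname{an}(u)$, use Lemma A.2 to choose $f_{ua}^{(k)}\to e_a$ in $\operatorname{span}\{z_{a'}^{(k)}:a'\in\operatorname{pa}(u)\}$. Given a forest law $P$, define $P^{(k)}$ by replacing $U_a$ with $\langle f_{ua}^{(k)},U\rangle$ in equation (A.3) for $U_u$. Keep the joint law of $(X,Y,\eta)$ unchanged. The system remains recursive, and $P^{(k)}\to P$ in total variation.

Put $Z_u=\langle z_u^{(k)},U\rangle$. By (ii), this is a known invertible transformation. Under $P^{(k)}$, each $Z_u$ is a linear function of $X$ and $Z_{\operatorname{pa}(u)}$ plus a nonzero multiple of $\eta_u$. So we obtain a law of the type in Step 1.

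By (iii), its $\xi_S$ and $\tau_S$ converge to $\xi_{\Pi(S)}$ and $\tau_{\Pi(S)}$ under $P$. The constraints are strict, so they hold with prior probability tending to one. Condition the prior on this event and let $k\to\infty$. ∎

### A.3 A Least Favorable Prior on the Forest

The construction combines two classical devices. Diffuse priors on triangular coefficients play the role of the triangular group in James and Stein (1961). Small perturbations with random signs are familiar from quadratic functional estimation (Bickel and Ritov, 1988).

Let $\Pi$ be a random root path. Put $F_u=\mathrm P(u\in\Pi)$ and $m_u=N-|\operatorname{an}(u)|$. Given an integer $m_0\le N$, call $u$ *active* if $m_u\ge m_0$. Fix positive $\Theta_0<\Theta$, $\Xi_0<\Xi$ and $\tau_0<\tau$, and define
$$v=\frac1N+\sum_{u\text{ active}}\frac{F_u^2}{m_u^2},\qquad \rho^2=\frac{\Xi_0^2\sigma_0^2}{s_A}+\Theta_0^2\tau_0^2v .$$

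**Lemma A.4.** Suppose that $m_0\to\infty$ and $s_A\to\infty$, and fix $L>0$. For large $n$ there is a prior on feasible parameters, with $\theta=\Theta_0+o(1)$ uniformly, under which the Bayes risk for $\theta\,\mathrm E\,\xi_\Pi$ is at least
$$\rho^2\big\{(1+\pi^2/L^2)^{-1}-o(1)\big\}.$$

*Proof.* *Step 1: the prior.* The $F_u$ at a given depth sum to at most one. Hence $v\le1/N+\sum_{m\ge m_0}m^{-2}\to0$, and $\rho\to0$. An active node has one ancestor at each smaller depth, and each has $F$-value at least $F_u$. Therefore
$$v\ge F_u^2\Big(\frac1N+\sum_{m=m_u}^N\frac1{m^2}\Big)\ge\frac{F_u^2}{m_u}.$$

Put $c_1=\Xi_0\sigma_0/(\rho\sqrt{s_A})$ and $c_2=\Theta_0\tau_0\sqrt v/\rho$, so that $c_1^2+c_2^2=1$. Define
$$g_0=\frac{c_2}{N\sqrt v},\qquad g_u=\frac{c_2F_u}{m_u^2\sqrt v}\quad(u\text{ active}),$$
and $g_u=0$ for inactive $u$. Then $g_0\le N^{-1/2}$, each active node has $g_u\le m_u^{-3/2}$, and
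$$Ng_0^2+\sum_um_u^2g_u^2=c_2^2,\qquad g_0+\sum_uF_ug_u=c_2\sqrt v .\tag{A.4}$$

Draw $h$ from the density $L^{-1}\cos^2(\pi h/2L)$ on $[-L,L]$. Draw independent uniform signs $s_u$, and independent vectors $b_u\sim\mathcal N(0,\lambda^{|\operatorname{an}(u)|}I)$. The number $\lambda$ will be taken large for each $n$. For active nodes set
$$\alpha_u=s_um_u^{-5/8},\qquad \beta_u=-s_uhg_um_u^{5/8},$$
and set both to zero for the other nodes. Uniformly over root paths $\Pi'$,
$$\sum_{u\in\Pi'}(\alpha_u^2+g_u)=O(m_0^{-1/4}),\qquad \|\beta\|^2\le\sum_{u\text{ active}}\sqrt{m_u}\,\beta_u^2\le L^2m_0^{-1/4}.\tag{A.5}$$

Let $x$, $\eta_0$ and the $\eta_u$ be independent standard normal variables. Define
$$\begin{aligned}
e&=\sum_u\beta_u\eta_u+\sqrt{1-\|\beta\|^2}\,\eta_0, & W_u&=\alpha_ux+\eta_u,\\
X&=\sigma_0x, & U_u&=b_u^\top U_{\operatorname{an}(u)}+W_u,\\
Y&=\sigma_0\{(\Xi_0+\tau_0hg_0)x+\tau_0e\},\qquad & \theta&=\Theta_0+hc_1\sigma_0/\sqrt{s_A}.
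\end{aligned}$$
This is a forest parameter. On a root path $\Pi'$, the variables $U_{\Pi'}$ and $W_{\Pi'}$ have the same span. Substituting $\eta_u=W_u-\alpha_ux$ in $e$ gives
$$\xi_{\Pi'}=\Xi_0+\tau_0h\Big(g_0+\sum_{u\in\Pi'}g_u\Big),\qquad \tau_{\Pi'}^2=\tau_0^2\Big(1-\sum_{u\in\Pi'}\beta_u^2\Big)\Big(1+\sum_{u\in\Pi'}\alpha_u^2\Big).$$
By (A.5), the whole prior is feasible for large $n$. By (A.4),
$$\theta\,\mathrm E\,\xi_\Pi=\Theta_0\Xi_0+\rho h+O(\rho^2).\tag{A.6}$$

*Step 2: the effect of the diffuse coefficients.* For an active node with $d$ ancestors, put
$$K_u=\big(I_N+\lambda^d\,\mathbf U_{\operatorname{an}(u)}\mathbf U_{\operatorname{an}(u)}^\top\big)^{-1}\preceq I_N .$$
Couple the priors for different $\lambda$ by rescaling fixed normal vectors. If $d\ge1$, then $\mathbf W_{\operatorname{an}(u)}=\mathbf U_{\operatorname{an}(u)}B_u$ for a unit triangular matrix $B_u$ of norm $O(\lambda^{(d-1)/2})$. Thus
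$$\lambda^d\,\mathbf U_{\operatorname{an}(u)}\mathbf U_{\operatorname{an}(u)}^\top\succeq c\lambda\,\mathbf W_{\operatorname{an}(u)}\mathbf W_{\operatorname{an}(u)}^\top$$
for a random $c>0$ free of $\lambda\ge1$. The two sides have the same column space. Consequently,
$$K_u\longrightarrow P_u:=I_N-P_{\mathbf W_{\operatorname{an}(u)}}\quad\text{almost surely as }\lambda\to\infty .\tag{A.7}$$
The projection $P_u$ has rank $m_u$. For $d=0$, both sides equal $I_N$. Since $K_u\preceq I_N$, dominated convergence applies to all the expectations below.

*Step 3: an auxiliary law.* Write $\eta=\beta e+\tilde\eta$, where $\eta=(\eta_u)_u$. Then $\tilde\eta\sim\mathcal N(0,I-\beta\beta^\top)$ is independent of $(x,e)$. Define an auxiliary law by taking $\tilde\eta\sim\mathcal N(0,I)$ instead. It need not be a forest law, but (A.7) holds for it too.

Fix $h$ and the signs, and integrate out the $b_u$. Denote the resulting laws of the data by $\bar P$ and $\bar Q$, respectively. They give $(T,\mathbf X,\mathbf Y)$ the same law. Reveal the vectors $\mathbf U_u$ in order of nondecreasing depth, and put $S_u=\sum_{a<u}\beta_a^2$.

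Under the original law, $\tilde\eta_u$ given its predecessors is $\mathcal N(\nu_u,1-\varrho_u)$, where
$$\nu_u=-\frac{\beta_u}{1-S_u}\sum_{a<u}\beta_a\tilde\eta_a,\qquad \operatorname{var}\nu_u=\frac{\beta_u^2S_u}{1-S_u},\qquad \varrho_u=\frac{\beta_u^2}{1-S_u}.$$
For active $u$, the law of $\mathbf U_u$ given the observed past is $\mathcal N(\alpha_u\mathbf x+\beta_u\mathbf e,K_u^{-1})$ under $\bar Q$. Under $\bar P$, given also the earlier $\tilde{\boldsymbol\eta}_a$, it is
$$\mathcal N(\alpha_u\mathbf x+\beta_u\mathbf e+\boldsymbol\nu_u,\ K_u^{-1}-\varrho_uI).$$
Inactive nodes have identical conditional laws.

For large $n$ we have $S_u,\varrho_u\le1/2$. We use the chain rule, the convexity of the Kullback–Leibler divergence, and the inequality $-y-\log(1-y)\le y^2$ on $[0,1/2]$. They give
$$\mathrm{KL}(\bar P\|\bar Q)\le\frac12\sum_{u\text{ active}}\mathrm E\big(\boldsymbol\nu_u^\top K_u\boldsymbol\nu_u+\varrho_u^2\operatorname{tr}K_u\big).$$
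The rows of $(\boldsymbol\nu_u,\mathbf W_{\operatorname{an}(u)})$ are independent and identically distributed centered Gaussian vectors. Hence
$$\mathrm E\,\boldsymbol\nu_u^\top P_u\boldsymbol\nu_u=m_u\operatorname{var}(\nu_u\mid W_{\operatorname{an}(u)})\le m_u\operatorname{var}\nu_u .$$
Our ordering ensures that $m_u\le\sqrt{m_um_a}$ for $a\le u$. By (A.7) and (A.5), the limit of the divergence bound as $\lambda\to\infty$ is at most
$$2\sum_{u\text{ active}}m_u\beta_u^2\sum_{a\le u}\beta_a^2\le2\Big(\sum_{u\text{ active}}\sqrt{m_u}\,\beta_u^2\Big)^2\le2L^4m_0^{-1/2}.\tag{A.8}$$
For $\lambda$ large enough, Pinsker's inequality shows that the two joint laws of $h$ and the data differ by $o(1)$ in total variation.

*Step 4: Fisher information.* Under the auxiliary law, integrate out the signs as well. The information about $h$ in $(T,\mathbf X,\mathbf Y)$ is $c_1^2+Ng_0^2$. Inactive nodes contribute nothing.

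For an active node, the conditional law of $K_u^{1/2}\mathbf U_u$ given the past is the equal mixture of $\mathcal N(\mu,I)$ and $\mathcal N(-\mu,I)$, where
$$\mu=m_u^{-5/8}K_u^{1/2}\big(\mathbf x-hg_um_u^{5/4}\mathbf e\big).$$
With the data held fixed, $\mathbf e$ has derivative $-g_0\mathbf x$ in $h$, and $K_u$ does not depend on $h$. Thus
$$\dot\mu=-g_um_u^{5/8}K_u^{1/2}(\mathbf e-hg_0\mathbf x).$$

The score of the mixture at $y$ is $\dot\mu^\top y\tanh(\mu^\top y)-\mu^\top\dot\mu$. Its variance is at most $\mathrm E(\dot\mu^\top y)^2(\mu^\top y)^2$, and by symmetry we may take $y\sim\mathcal N(\mu,I)$. Writing $\zeta=\mu^\top\dot\mu$, this expectation equals
$$(\zeta^2+\|\dot\mu\|^2)(\|\mu\|^4+\|\mu\|^2)+2\zeta^2+4\zeta^2\|\mu\|^2,$$
which is at most
$$\|\mu\|^2\|\dot\mu\|^2(1+3\|\mu\|^2)^2+2\zeta^2.\tag{A.9}$$

Let $\lambda\to\infty$, so that $K_u$ becomes $P_u$. Given $h$ and the signs, the Gram matrix of $P_u[\mathbf x,\mathbf e]$ is Wishart with $m_u$ degrees of freedom and scale matrix
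$$\Big\{I_2+\sum_{a\in\operatorname{an}(u)}(\alpha_a,\beta_a)^\top(\alpha_a,\beta_a)\Big\}^{-1}=I_2+o(1).$$
The Gram matrix is therefore $m_u\{I_2+o(1)\}$, with the error small in every fixed moment, uniformly over active nodes. Also, $|h|g_um_u^{5/4}\le Lm_0^{-1/4}$ and $hg_0\to0$. In the same uniform sense,
$$\|\mu\|^2=m_u^{-1/4}(1+o(1)),\qquad \|\dot\mu\|^2=g_u^2m_u^{9/4}(1+o(1)),\qquad \zeta=g_um_u\,o(1).$$
The expectation of (A.9) is thus $(1+o(1))m_u^2g_u^2$. By (A.4), for $\lambda$ large enough, the total information $\mathcal I(h)$ satisfies
$$\mathrm E\,\mathcal I(h)\le c_1^2+(1+o(1))c_2^2\le1+o(1).$$

*Step 5: conclusion.* The auxiliary model is a finite mixture of products of Gaussian conditional densities that are smooth in $h$. The prior density of $h$ vanishes at $\pm L$ and has Fisher information $\pi^2/L^2$. The van Trees inequality (Gill and Levit, 1995) then gives, for every estimator $\hat h$,
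$$\mathrm E(\hat h-h)^2\ge\{\mathrm E\,\mathcal I(h)+\pi^2/L^2\}^{-1}$$
under the auxiliary law.

Given an estimator $\hat\psi$, let $\hat h$ be $(\hat\psi-\Theta_0\Xi_0)/\rho$ truncated to $[-2L,2L]$. Its loss is bounded by $9L^2$, so Step 3 transfers the inequality to the original law with error $o(1)$. Equation (A.6) completes the proof. ∎

### A.4 The Proofs of Section 5

**Proof of Theorem 5.1.** Put $m_0=N-\max\{|S|:w_S>0\}$. Proposition 4.1 gives $\operatorname{var}\hat\xi\le(1+o(1))\tau^2\mathcal V$, and $\mathcal V\le1/m_0\to0$. The upper bound follows from (A.2).

For the lower bound, take $\Pi=\Pi(S)$ in Lemma A.4. Every node with $F_u>0$ has $m_u>m_0$ and is active. The intersection of two root paths is a root path. Lemma A.2(iv) and a telescoping sum therefore give
$$\mathcal V\le\mathrm E\,\frac1{N-|\Pi(S)\cap\Pi(S')|}=\frac1N+\sum_{u:\,F_u>0}\frac{F_u^2}{m_u(m_u-1)}\le(1+o(1))v .$$
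Apply Lemmas A.3 and A.4. After letting $n\to\infty$, let $L\to\infty$ and $(\Theta_0,\Xi_0,\sigma_0,\tau_0)\to(\Theta,\Xi,\sigma,\tau)$. ∎

**Proof of Theorem 5.2.** Here $|S|$ is uniform on $\{0,\dots,p-1\}$, and $\kappa(S,S')=\min(|S|,|S'|)$. By passing to subsequences, we may assume that $\min(p/N,1)\to\gamma$.

*Upper bound.* With $K=\min(p-1,N-5)$, Proposition 4.1 gives
$$\operatorname{var}\hat\xi\le\frac{\tau^2}{p^2}\sum_{k=0}^K\frac{2(K-k)+1}{N-4-k}.$$
If $\gamma<1$, the right side is $(1+o(1))\tau^2V(\gamma)/N$. In all cases, each summand is at most $2(K+1)/(N-4)$. The right side is thus at most $2\tau^2/(N-4)$, which settles $\gamma=1$. Finally,
$$\mathrm P(|S|>N-5)=(1-N/p)_++O(1/N).$$
Substitution in (A.2) proves the upper bound.

*Lower bound.* The forest is a path, whose nodes we label $1,\dots,p-1$. Every nondegenerate centered Gaussian law of $(X,Y,U)$ has the form (A.3) on a path.

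Put $p'=\min(p,N+1)$. Apply Lemma A.4 to the first $p'-1$ nodes, with $|\Pi|$ uniform on $\{0,\dots,p'-1\}$ and $m_0=\lceil\sqrt N\rceil$. Then $F_k=1-k/p'$, $m_k=N+1-k$ and $F_k/m_k\le1/(N+1)$. Bounded convergence and integration by parts give
$$Nv\to1+\gamma\int_0^1\Big(\frac{1-x}{1-\gamma x}\Big)^2dx=V(\gamma).$$
Together with Lemma A.3, this settles the case $p\le N+1$.

If $p>N+1$, extend the prior by setting
$$U_{N+1}=b^\top U_{1:N}+Y-\varsigma\,\Xi_0X+\delta\eta .$$
Here $\varsigma$ is a uniform sign, $\eta$ is standard normal, and $b\sim\mathcal N(0,\lambda'I)$, all new and independent. Let the later nodes be independent noise.

As $\delta\to0$, the covariance of $(X,U_{1:N},U_{N+1}-b^\top U_{1:N})$ has a nonsingular limit. In that limit, $Y$ is an exact linear function of these variables, with coefficient $\varsigma\Xi_0$ on $X$. So every root path $\Pi'$ longer than $N$ has $\xi_{\Pi'}\to\varsigma\Xi_0$ and $\tau_{\Pi'}\to0$. The convergence is uniform over the prior, because the relevant spans do not depend on the diffuse coefficients and the remaining parameters lie in a compact set. The extended prior is therefore feasible for small $\delta$.

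The $N\times N$ matrix $\mathbf U_{1:N}$ is almost surely invertible. As $\lambda'\to\infty$, we may replace $\mathbf U_{N+1}$ by $\mathbf U_{1:N}b$ at vanishing cost in total variation. The new observations then carry no information about the earlier parameters, and $\varsigma$ is independent of those parameters and of all the data.

Put $w_+=1-(N+1)/p$. As $\delta\to0$, the target converges to
$$(1-w_+)\,\theta\,\mathrm E\,\xi_\Pi+w_+\theta\,\varsigma\,\Xi_0 .$$
The independent sign makes the cross term in the squared loss vanish. Lemmas A.3 and A.4 give
$$\mathcal R(\overline{TM}_j)\ge(1-w_+)^2\rho^2\big\{(1+\pi^2/L^2)^{-1}-o(1)\big\}+(1-o(1))\,w_+^2\Theta_0^2\Xi_0^2 .$$
Since $2w_+\rho^2\le\rho(\rho^2+w_+^2)$ and $\rho\to0$, the factor $(1-w_+)^2$ may be dropped at a relative cost $o(1)$. Also $w_+=(1-N/p)_++O(1/N)$. Take the same limits as in the proof of Theorem 5.1. ∎

**Proof of Corollary 5.3.** Parts (i) and (ii) follow from Theorem 5.2 and $1\le V\le2$, as does the first claim of (iii).

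On the complete graph, $DM_j=\psi_w$ with $w$ the point mass at the set of all other mediators. Theorem 5.1 applies with $\mathcal V=1/(N-p+1)$. It gives $\mathcal R(DM_j)\sim\Theta^2\tau^2/(n-p)$, which is of larger order than $1/n$. Adding and subtracting estimators shows that
$$\big|\mathcal R(\overline{IM}_j)^{1/2}-\mathcal R(DM_j)^{1/2}\big|\le\mathcal R(\overline{TM}_j)^{1/2}=O(n^{-1/2}),$$
which completes the proof. ∎

**Proof of Proposition 5.4.** Repeat the proof of Lemma A.4 with all $b_u=0$. Let every node be active with $m_u=m_0=N$, and use the sets $S\in\mathcal S$ in place of root paths. With $F_u=\mathrm P(u\in S)$,
$$v=\frac1N+\frac{\sum_uF_u^2}{N^2}=\frac1N\Big(1+\frac{\mathrm E|S\cap S'|}{N}\Big)=O(1/N).$$
The bound $g_u\le N^{-3/2}$ follows from $v\ge1/N$. Since $H$ has $O(N)$ nodes, (A.5) holds with the first sum taken over all nodes. The formulas for $\xi_S$ and $\tau_S$ hold for arbitrary sets, because $U=W$.

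Step 2 is unnecessary, as $K_u=P_u=I_N$. In Step 4 the Gram matrix is Wishart with $N$ degrees of freedom and scale $I_2$. Steps 3 to 5 are otherwise unchanged, so the conclusion of Lemma A.4 holds with this $v$.

Now put $Z=\sigma_0U$ and apply Step 1 of Lemma A.3. Since $R=\varnothing$, the diffuse coefficients in that step do not affect $\operatorname{var}(M\mid C,A)$. Since $\sum_u\alpha_u^2\to0$, this matrix is $\sigma_0^2(I+o(1))$ in operator norm. The prior therefore lies in the restricted class for large $n$. The same final limits as in the proof of Theorem 5.1 give the result. ∎
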